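# Random Backpropagation through a Fluctuating Learning Channel

Claude

*Autonomous unpublished manuscript*

**Abstract:** Random backpropagation sends errors to the deep layers of a network through fixed random matrices, and its success is usually attributed to the alignment of the forward weights with these matrices. We ask whether the matrices have to be fixed, and answer the question for linear networks with a small learning rate. When the matrices are redrawn at every step with mean zero, the expected update of every deep weight vanishes. We show that the network learns nevertheless, at any depth, with hidden layers whose size does not depend on the number of inputs. With one hidden layer and decorrelated inputs, the outcome is governed by one number $\kappa$, the inverse integrated correlation time of the channel. A task of rank $m$ is learned exactly by $n\ge m$ hidden units if and only if $\kappa>m-1$. Otherwise, for a task with orthonormal rows, the long-run average error in a scale-invariant clock is exactly $\max_r r(m-r-\kappa)/(n-\kappa)$, and we determine the decay exponent of every error direction. Finally, with two or more outputs, redrawing the channel at arbitrarily long intervals still prevents convergence to a non-degenerate solution.

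## 1 Introduction

In a physical neural system, information about the targets must reach the deep synapses through a learning channel. Lillicrap et al. [1] found that this channel can use fixed random weights. Baldi, Sadowski, and Lu [2] then examined which features of the channel matter. They found it robust to skipping layers (see also [3]), to sparsity, and to quantization. One modification failed: with matrices redrawn at each update from a centered distribution, the network did about as well as one in which only the top layer is trained [2, Section 4.2]. A similar failure appears in the experiments of [4]. Accordingly, the conclusion of [2] allows channels that are fixed or that vary slowly.

The mathematical results obtained since then concern channels that are fixed, adapted, or matched in sign to the forward weights. They include convergence theorems for linear networks [2, 5, 6, 7], for very wide networks [8], and for rectified networks on special data [9]. The closest to our work is that of Garg and Vempala [7], who study a fixed channel with an optimal top layer. They show that its stationary points are exact solutions once the hidden layer is at least as large as the rank of the task. We know of no analysis of a centered channel that fluctuates on its own, as the weights of a physical channel may do.

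Our goal is to determine what such a channel can teach, and how the answer depends on its memory. After introducing the notations and a few observations, we treat one hidden layer, then arbitrary depth, and finally slow channels.

## 2 Setting, Notations, and Fluctuating Channels

### 2.1 The Learning Equations

We consider linear architectures $\mathcal A[N_0,\dots,N_L]$ with forward matrices $A_1,\dots,A_L$, and write $P_l=A_l\cdots A_1$, $P_0=Id$, and $P=P_L$. For a batch of inputs $I$ and targets $T$, let $\Sigma_{II}$ and $\Sigma_{TI}$ be the averages of $II^T$ and $TI^T$. As in [2], the learning rule is:

$$\Delta A_l=\eta\,C_lEP_{l-1}^T,\qquad E=\Sigma_{TI}-P\Sigma_{II},\qquad C_L=Id.\tag{1}$$

In skipped random backpropagation (SRBP), $C_l$ is the $N_l\times N_L$ matrix connecting the output to layer $l$. In random backpropagation (RBP), it is the product of the backward matrices above layer $l$.

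Except in Section 4.5, the same batch is used at every step and $\Sigma=\Sigma_{II}$ is invertible. The optimal linear map is $M=\Sigma_{TI}\Sigma^{-1}$, of rank $m\ge1$. With one hidden layer, we write $A,B,C,n$ for $A_1,A_2,C_1,N_1$. If $A$ has rank $n$, the optimal top layer is $B_*(A)=\Sigma_{TI}A^T(A\Sigma A^T)^{-1}$.

We use $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|$ for the operator norm. Symmetric matrices are ordered as quadratic forms. The positive constants $c$ and $K$ may change from line to line.

### 2.2 Three Kinds of Channels

- **Memoryless.** At each step the matrices $C_l$, $l<L$, are redrawn from a fixed law, independently of the past. The entries of each matrix are bounded, centered, uncorrelated, and of variance one. This covers SRBP and, after scaling, RBP with fresh random signs.
- **Short memory.** With one hidden layer, the matrix used at step $k$ is $C(k)=\sum_{i=0}^qh_i\xi(k-i)$, where $\sum_ih_i=1$. All the entries of the matrices $\xi(k)$ are i.i.d., bounded, centered, and of variance one. We set
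$$\kappa=\sum_ih_i^2,\qquad\theta=1-\kappa.$$
Thus $1/\kappa$ is the sum of all the autocorrelations of a channel weight. Independent draws give $\kappa=1$, sliding averages give $\kappa<1$, and negative correlations give $\kappa>1$.
- **Slow.** Equation 1 is replaced by its usual differential equation, and the matrices are redrawn from a fixed law, independently of the past, at times $0,\tau,2\tau,\dots$ The law of $C_1$ is centered, compactly supported, and has a density.

## 3 Observations

The following remarks give the intuition. They are not used in the proofs.

**Fact 1:** During $1/\eta$ steps, a memoryless channel moves the deep weights by only $O(\sqrt\eta)$. On this time scale only the top layer learns, as observed in [2]. The deep weights need about $1/\eta^2$ steps to move.

**Fact 2:** Each row of $\Delta A$ is a random combination of the rows of $E$. The noise therefore lies in the directions that the network is missing. Its sign is unimportant, because the top layer can adjust to it afterwards. A related effect is known for one large gradient step through a random top layer [10].

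**Fact 3:** One step changes the error seen by the next. This contributes $-\eta^2C(k)BC(k-1)E\Sigma$ to $\Delta A$. Its mean is $-\eta^2\rho B^TE\Sigma$, where $\rho$ is the covariance of a channel weight at successive steps. When $\Sigma=Id$, negative correlations thus produce backpropagation without weight transport, and positive correlations produce gradient ascent. Second-order drifts of this kind are familiar in extremum seeking [11] and anticorrelated noise injection [12].

## 4 Mathematical Analysis

### 4.1 General Considerations

In Sections 4.1–4.4 the architecture is $\mathcal A[N_0,n,N_2]$, the channel has short memory, and $A(0)$ has rank $n$. On the time scale $t=\eta^2k$, the differential equations of [2] are replaced by the Itô equation:

$$dA=dW\,E-\frac\theta2B^TE\Sigma\,dt,\qquad B=B_*(A),\qquad E=(M-BA)\Sigma,\tag{2}$$

where $W$ is an $n\times N_2$ matrix of independent Brownian motions.

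**Theorem 1:** Assume that $\kappa=1$ or $\Sigma=Id$. Equation 2 has a unique long-term solution, and $G=AA^T$ satisfies:

$$G(t)=G(0)+\Big(\int_0^t|E|^2\Big)Id.\tag{3}$$

As $\eta\to0$, the matrix $A$ at step $\lfloor t/\eta^2\rfloor$ of Equation 1 converges in law to this solution, uniformly on bounded intervals. Moreover, $B-B_*(A)\to0$ in probability, uniformly on compact subsets of $(0,\infty)$.

**Proof:** Optimality of $B$ gives $EA^T=0$. Under either assumption, $dA\,A^T=0$ and $dG=dA\,dA^T=|E|^2Id\,dt$. This is the stochastic counterpart of the conservation of $G$ in [7]. The matrix $E$ is bounded, since $B$ does at least as well as the zero matrix. On bounded intervals, $A$ therefore stays in a compact set of matrices of rank $n$, where the coefficients are smooth. The convergence statements are proved in the Appendix. ∎

Theorems 2–4 concern Equation 2, so the limit $\eta\to0$ is taken first. After a rotation of the outputs, $M$ has only $m$ non-zero rows, and the other outputs play no role. We thus assume $N_2=m$ and set:

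$$\Gamma=MM^T,\qquad N=AM^T,\qquad S=(M-BA)\Sigma(M-BA)^T,\qquad\mathcal E=\operatorname{Tr}S.$$

Here $\Gamma>0$, and $\mathcal E$ is the excess of the mean squared error over its minimum. Note that $EM^T=S$.

### 4.2 One Hidden Layer with Arbitrary Data

**Theorem 2:** If $\kappa=1$, then for all $t>0$:

$$\frac1t\,\mathbb E\int_0^t\mathcal E\ \le\ \frac mn\|\Sigma\|\,|M|^2+|M|\,\|A(0)\|\sqrt{\frac m{nt}}.$$

**Proof:** Since $dN=dW\,S$, the drift of $\operatorname{Tr}(N\Gamma^{-1}N^T)$ is $n\operatorname{Tr}(S\Gamma^{-1}S)$. By Cauchy–Schwarz, this is at least $n\mathcal E^2/|M|^2$. On the other hand, $M^T\Gamma^{-1}M$ is an orthogonal projection of rank $m$, so $\operatorname{Tr}(N\Gamma^{-1}N^T)\le m\|G\|$.

Let $x$ be the left side of the claim. Jensen's inequality, Equation 3, and $|E|^2\le\|\Sigma\|\mathcal E$ give:

$$ntx^2/|M|^2\le m\big(\|A(0)\|^2+\|\Sigma\|\,tx\big).$$

Finally, $x^2\le ax+b$ implies $x\le a+\sqrt b$. ∎

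For comparison, take $\Sigma=Id$ and a frozen hidden layer with a rotation-invariant law. Training the top layer alone leaves the mean error $(1-n/N_0)|M|^2$. The bound of Theorem 2 does not contain $N_0$.

### 4.3 Decorrelated Inputs: The Threshold for Exact Learning

**Derivation of the System:** In this section and the next, $\Sigma=Id$ and $n\ge m$. Constants may depend on $M$, $A(0)$, and $\kappa$. We have $B=N^TG^{-1}$ and $S=\Gamma-N^TG^{-1}N$, with:

$$dN=dW\,S-\frac\theta2B^TS\,dt,\qquad dG=\mathcal E\,Id\,dt.$$

Multiplying $A$ by a constant only changes the speed of Equation 2. We remove this effect by using the clock:

$$s=\int_0^t\frac{dt'}{\gamma(t')},\qquad\gamma=\frac1n\operatorname{Tr}G.$$

This amounts to measuring the learning rate relative to the current size of the hidden weights. Since $\gamma$ grows at most linearly in $t$, $s\to\infty$.

Let $\bar B=\sqrt\gamma B$, $H=\bar B\bar B^T$, and $\nu=\gamma\operatorname{Tr}G^{-1}$. With $W$ now a Brownian matrix in the clock $s$, Itô's formula gives $d\log\gamma=\mathcal E\,ds$ and:

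$$dS=-\bar B\,dW\,S-S\,dW^T\bar B^T+\Big[\frac\theta2(HS+SH)+\mathcal EH-\nu S^2\Big]ds.\tag{4}$$

**Lemma 1:**

1. $S=YY^T$, where $Y(0)=S(0)^{1/2}$ and
$$dY=-\bar B\,dW\,Y+\tfrac12(\theta H-\nu S)Y\,ds.\tag{5}$$
The rank of $S$ is constant, and a non-zero column of $Y$ never vanishes.
2. $c(\Gamma-S)\le H\le K(\Gamma-S)$. Also $H=\Gamma-S+O(1/\gamma)$ and $\nu=n+O(1/\gamma)$. The drift and diffusion coefficients of $H$ are $O(\mathcal E)$.
3. Almost surely, if $\gamma$ stays bounded then $\mathcal E\to0$.

**Proof:** Regard the coefficients of Equation 5 as given. Then $YY^T$ and $S$ solve the same linear equation, so they coincide. The fundamental matrix of Equation 5 is invertible, which proves the first statement.

Next, let $\bar N=N/\sqrt\gamma$ and $\bar G=G/\gamma$. The matrix $\bar G=Id+(G(0)-\gamma(0)Id)/\gamma$ stays on the segment joining $\bar G(0)$ to $Id$. We have $H=\bar N^T\bar G^{-2}\bar N$, $\Gamma-S=\bar N^T\bar G^{-1}\bar N$, and:

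$$d\bar N=dW\,S-\tfrac12(\theta\bar B^TS+\mathcal E\bar N)\,ds,\qquad d\bar G=\mathcal E(Id-\bar G)\,ds.$$

The second statement follows. If $\gamma$ is bounded, then $\int\mathcal E\,ds<\infty$. Hence $\bar N$, $\bar G$, and $S$ converge, and the limit of $S$ must be zero. ∎

The next lemma shows that near a solution, in a suitable metric and up to a time change, each column of $Y$ behaves like a Bessel process of dimension

$$\delta=m+1-\kappa.$$

**Lemma 2:** Let $X$ be either $Y$ or one of its columns, with $X\ne0$, and let $Q=\operatorname{Tr}(X^TH^{-1}X)$. While $S\le\Gamma/2$, $Q$ is comparable to $|X|^2$. The drift $a$ and the quadratic variation rate $v$ of $dQ/Q$ then satisfy:

$$a=\delta|X|^2/Q+O(\mathcal E),\qquad v=v_0+O(\mathcal E),\qquad c\le v_0\le4|X|^2/Q.$$

For a single column, $v_0=4|X|^2/Q$.

**Proof:** By Lemma 1, $H$ and $H^{-1}$ are bounded in this region. The terms coming from $dH$ and from $\nu S$ contribute $O(\mathcal E)$ to the coefficients of $dQ/Q$. Since $\operatorname{Tr}(\bar B^TH^{-1}\bar B)=m$, the remaining terms of $dQ$ are:

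$$-2\operatorname{Tr}(X^TH^{-1}\bar B\,dW\,X)+(\theta+m)|X|^2ds.$$

Thus $v_0=4\operatorname{Tr}\big((X^TX)(X^TH^{-1}X)\big)/Q^2$. This trace lies between $c|X|^4$ and $|X|^2Q$, and equals $|X|^2Q$ for a column. ∎

**Theorem 3:** Assume that $\mathcal E(0)>0$. The following hold almost surely.

1. If $\kappa>m-1$, then $A$ and $B$ converge, $BA\to M$, and $\mathcal E$ decays exponentially in $t$.
2. If $\kappa\le m-1$, then $\mathcal E$ does not converge to zero, and all the singular values of $A$ tend to infinity.

**Proof:** *The case $\kappa\le m-1$.* Here $\delta\ge2$. Take $X=Y$, so that $Q$ is comparable to $\mathcal E$. For a constant $\beta$, the drift of $\log Q+\beta Q$ is:

$$a-v/2+\beta Qa\ \ge\ -K\mathcal E+\beta Q(c-K\mathcal E).$$

For $\beta$ large and $\varepsilon$ small, this is non-negative whenever $\mathcal E\le\varepsilon$. Start at a rational time when $\mathcal E<\varepsilon$, and stop when $\mathcal E$ reaches $\varepsilon$. Then $\log Q+\beta Q$ is a continuous local martingale plus a non-decreasing process, so it cannot tend to $-\infty$. Hence $\mathcal E\not\to0$. Lemma 1 gives $\gamma\to\infty$, and Equation 3 gives the claim on the singular values.

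*The case $\kappa>m-1$: local stability.* Here $\delta<2$. We use the small-moment method of [13]. Choose $p\in(0,1)$ with $\delta-2+2p<0$. For a column of $Y$, the drift of $Q^p$ is:

$$pQ^p\big[(\delta-2+2p)|X|^2/Q+O(\mathcal E)\big].$$

Let $V$ be the sum of $Q^p$ over the non-zero columns. For $\varepsilon$ small, while $\mathcal E\le\varepsilon$, $V$ is comparable to $\mathcal E^p$ and $e^{cs}V$ is a non-negative supermartingale. This has two consequences.

- (i) If $\mathcal E<\varepsilon$ from some time on, then $\mathcal E$ decays exponentially in $s$.
- (ii) There is $\varepsilon'\in(0,\varepsilon)$ such that, after any stopping time with $\mathcal E\le\varepsilon'$, the conditional probability of never reaching $\varepsilon$ is at least $1/2$.

*The case $\kappa>m-1$: return to small errors.* The drift and quadratic variation rate of $u=\operatorname{Tr}(\Gamma^{-1}S)$ are:

$$a_u=\theta\operatorname{Tr}(S\Gamma^{-1}H)+\mathcal E\operatorname{Tr}(\Gamma^{-1}H)-\nu\operatorname{Tr}(S\Gamma^{-1}S),\qquad v_u=4\operatorname{Tr}(S\Gamma^{-1}H\Gamma^{-1}S).$$

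First substitute $H=\Gamma-S$ and $\nu=n$. If $v_u=0$, then $S\Gamma^{-1}H=0$, that is, $S\Gamma^{-1}S=S$. In that case $a_u=(m-u-n)\mathcal E$, which is negative when $S\ne0$. By compactness, there is $\beta>0$ such that $a_u-\beta v_u/2\le-2c$ on $\{0\le S\le\Gamma,\ \mathcal E\ge\varepsilon'\}$.

By Lemma 1, the true coefficients satisfy $a_u-\beta v_u/2\le-c$ on this set once $\gamma$ exceeds some constant $\gamma_*$. The bounded process $-e^{-\beta u}$ then has uniformly negative drift there. Hence, after any stopping time with $\gamma\ge\gamma_*$, the error reaches $[0,\varepsilon']$ in finite time.

If $\gamma$ reaches $\gamma_*$, repeated use of (ii) shows that $\mathcal E<\varepsilon$ from some time on. If it does not, Lemma 1 gives the same conclusion. By (i), $\mathcal E$ decays exponentially in $s$. Therefore $\gamma$ is bounded and $t$ is comparable to $s$. Since $|E|^2=\mathcal E$, both integrals in Equation 2 converge. The limit of $A$ has rank $n$ by Equation 3, so $B$ converges too. ∎

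A task of rank one is thus learned exactly through every short-memory channel. With $C(k)=3\xi(k)-2\xi(k-1)$ we have $\kappa=13$, and every task of rank at most $\min(n,13)$ is learned exactly.

### 4.4 Decorrelated Inputs: The Residual Error

We now compute what remains unlearned. Write $\langle f\rangle_s=\frac1s\int_0^sf$, and let $\sigma_1\ge\dots\ge\sigma_m$ be the eigenvalues of $\Gamma$. We assume $S(0)>0$, which holds for almost every $A(0)$ when $N_0\ge n+m$. All maxima are over $r\in\{0,\dots,m\}$.

**Theorem 4:** Let $\kappa\le m-1$. Almost surely, every limit point of $(n-\kappa)\langle\mathcal E\rangle_s$ lies between

$$\max_r\,(m-r-\kappa)\sum_{i>m-r}\sigma_i\qquad\text{and}\qquad\max_r\,(m-r-\kappa)\sum_{i\le r}\sigma_i.$$

In particular, if $\Gamma=Id$, then:

$$\langle\mathcal E\rangle_s\longrightarrow\mu=\max_r\frac{r(m-r-\kappa)}{n-\kappa}.\tag{6}$$

In this case, let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $S$, and let $\ell_i=m+1-2i-\kappa$. Then $s^{-1}\log\lambda_i\to\min(0,\ell_i)$, and $\liminf\langle\lambda_i\rangle_s>0$ whenever $\ell_i>0$.

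Equally spaced exponents are classical for products of isotropic random matrices [14], and related matrix Riccati diffusions are studied in [15, 16]. Equation 4 differs in that the noise covariance $H$ depends on the state. We handle it with the following identity.

Let $U=\Gamma^{-1/2}S\Gamma^{-1/2}$, with eigenvalues $\lambda_i\in(0,1]$, and let $e_r$ be their elementary symmetric polynomials. Let $\Gamma_{ii}$ be the diagonal entries of $\Gamma$ in an orthonormal eigenbasis of $U$, so that $\mathcal E=\sum_i\Gamma_{ii}\lambda_i$.

**Lemma 3:** Let $\varphi=\sum_rw_re_r$, with weights $w_r\ge0$ not all zero. Let $J$ be a random subset of $\{1,\dots,m\}$ with probabilities $w_{|J|}\prod_{i\in J}\lambda_i/\varphi$. Write $\mathbf E$ for the average over $J$, and $p_i=\Pr(i\in J)$. Uniformly in the weights, $\log\varphi$ has a bounded quadratic variation rate and drift $D-(n-\kappa)\mathcal E+O(1/\gamma)$, where:

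$$D=\mathbf E\Big[(m-\kappa-|J|)\sum_{i\in J}\Gamma_{ii}\Big]+\mathbf E\Big[(n-\kappa-|J|)\sum_{i\notin J}\Gamma_{ii}\lambda_i\Big]+2\sum_i\Gamma_{ii}(1-\lambda_i)p_i(1-p_i).\tag{7}$$

**Proof:** Let $\tilde Y=\Gamma^{-1/2}Y$ and $\tilde H=\Gamma^{-1/2}H\Gamma^{-1/2}$. Then $U=\tilde Y\tilde Y^T$ and $d\tilde Y=dZ\,\tilde Y$, with:

$$dZ=-\Gamma^{-1/2}\bar B\,dW\,\Gamma^{1/2}+\tfrac12(\theta\tilde H-\nu U)\Gamma\,ds.$$

The function $X\mapsto\varphi\big((Id+X)U(Id+X)^T\big)/\varphi(U)$ is a polynomial of degree at most $2m$, bounded by $4^m$ for $\|X\|\le1$. Its coefficients are therefore bounded in terms of $m$ alone. This bounds the quadratic variation. It also shows that replacing $\tilde H$ by $Id-U$ and $\nu$ by $n$ changes the drift by $O(1/\gamma)$.

We make this replacement and work in the eigenbasis. The entry $U_{ii}$ has drift

$$\Gamma_{ii}\big[\theta\lambda_i(1-\lambda_i)-n\lambda_i^2\big]+(1-\lambda_i)\mathcal E.$$

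The diagonal entries have zero covariations, and quadratic variation rates $4\Gamma_{ii}\lambda_i^2(1-\lambda_i)$. For $i\ne j$, the rate of $U_{ij}$ is $\Gamma_{ii}\lambda_i^2(1-\lambda_j)+\Gamma_{jj}\lambda_j^2(1-\lambda_i)$.

By continuity, we may assume that the eigenvalues are distinct. Let $F=\log\varphi$, with partial derivatives $F_i$ and $F_{ij}$ in the eigenvalues. By second-order perturbation theory, its Hessian in a symmetric direction $X$ is:

$$\sum_{i,j}F_{ij}X_{ii}X_{jj}+\sum_{i\ne j}\frac{F_i-F_j}{\lambda_i-\lambda_j}X_{ij}^2.$$

Since $\varphi$ is affine in each $\lambda_i$, we have $\lambda_iF_i=p_i$ and $\lambda_i^2F_{ii}=-p_i^2$. The coefficient of $\Gamma_{ii}$ in the drift of $F$ is thus:

$$-2(1-\lambda_i)p_i^2+\big[(2-\kappa)(1-\lambda_i)-n\lambda_i\big]p_i+\sum_{j\ne i}(1-\lambda_j)\frac{\lambda_i(p_i-p_j)}{\lambda_i-\lambda_j}.$$

Let $p_{ij}=\Pr(i\in J,\,j\notin J)$. Then $p_i-p_j=p_{ij}-p_{ji}$ and $\lambda_jp_{ij}=\lambda_ip_{ji}$, so the last fraction equals $p_{ij}$. The sum over $j$ becomes:

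$$\sum_{j\ne i}(p_{ij}-\lambda_ip_{ji})=\mathbf E\big[(m-|J|)1_{i\in J}\big]-\lambda_i\mathbf E\big[|J|\,1_{i\notin J}\big].$$

The other terms add up to $2(1-\lambda_i)p_i(1-p_i)-\kappa p_i+(n-\kappa)\lambda_i(1-p_i)-(n-\kappa)\lambda_i$. Multiplying by $\Gamma_{ii}$ and summing gives the result. ∎

**Proof of Theorem 4:** By Theorem 3, $\gamma\to\infty$. Lemma 3 and the strong law for martingales therefore give:

$$s^{-1}\log\varphi+(n-\kappa)\langle\mathcal E\rangle_s=\langle D\rangle_s+o(1).\tag{8}$$

We also use the fact that a sum of $r$ diagonal entries of $\Gamma$ lies between the sums of its $r$ smallest and its $r$ largest eigenvalues.

*Lower bound.* It suffices to consider $r\le m-\kappa$. Take $\varphi=e_r$, so that $|J|=r$. Since $n\ge m$, the last two terms of Equation 7 are non-negative. As $\log e_r$ is bounded above, Equation 8 gives the bound.

*Upper bound.* Fix $a\ge0$ and $\Lambda\ge1$, and consider:

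$$f=\frac1\Lambda\int_\Lambda^{2\Lambda}\log\det(Id+zU)\,dx,\qquad z=e^{x+as}.$$

The integrand corresponds to $w_r=z^r$, for which $p_i=z\lambda_i/(1+z\lambda_i)$. Its explicit dependence on $s$ adds $a\mathbf E|J|$ to the drift. The second term of Equation 7 is $O(e^{-\Lambda})$, because $\lambda_i(1-p_i)\le1/z$. The average over $x$ of the third term is $O(1/\Lambda)$, because $p_i(1-p_i)=\partial p_i/\partial x$. Letting $\mathbf E$ include the average over $x$, we obtain:

$$\frac fs+(n-\kappa)\langle\mathcal E\rangle_s\le\Big\langle\mathbf E\Big[(m-\kappa-|J|)\sum_{i\in J}\Gamma_{ii}+a|J|\Big]\Big\rangle_s+\frac K\Lambda+o(1).\tag{9}$$

Take $a=0$, use $f\ge0$, and let $\Lambda\to\infty$ through the integers. This gives the upper bound, and hence Equation 6.

*The exponents.* Let $\Gamma=Id$ and $c_r=r(m-r-\kappa)=\ell_1+\dots+\ell_r$. Let $r_*$ be the number of non-negative $\ell_i$. Then $1\le r_*<m$, and $c_{r_*}=(n-\kappa)\mu$. For $\varphi=e_{r_*}$ we have $D\ge c_{r_*}$, so Equation 8 gives $s^{-1}\log e_{r_*}\to0$. Since $e_r$ is comparable to $\lambda_1\cdots\lambda_r$, this settles the indices $i\le r_*$.

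For $r>r_*$, take $a=-\ell_r$. Then $j=r$ maximizes $c_j+aj$. As $f\ge ras+\log e_r$, Equation 9 gives:

$$\limsup s^{-1}\log e_r\le c_r-c_{r_*}.$$

In particular, $\lambda_{r_*+1}\to0$. For $\varphi=e_r$, the second term of Equation 7 is $O(e_{r+1}/e_r)=O(\lambda_{r_*+1})$, where $e_{m+1}=0$. Equation 8 now gives the matching lower limit. Taking ratios yields $s^{-1}\log\lambda_r\to\ell_r$.

*Persistent directions.* Suppose $\ell_i>0$, and take $a=0$. We have $c_{|J|}\le c_{i-1}$ unless $|J|\ge i$, and $\Pr(|J|\ge i)\le me^{2\Lambda}\lambda_i$. Equation 9 gives:

$$c_{r_*}\le c_{i-1}+K/\Lambda+Ke^{2\Lambda}\liminf\langle\lambda_i\rangle_s.$$

Since $c_{i-1}<c_{r_*}$, choosing $\Lambda$ large completes the proof. ∎

If $\mu>0$, then $\log\gamma\sim\mu s$, and hence $\log t\sim\mu s$. In the original clock, the directions with $\ell_i<0$ therefore follow the power laws $\lambda_i=t^{\ell_i/\mu+o(1)}$.

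For independent draws, $\ell_i=m-2i$. About half of the directions are learned exactly, and:

$$\mu=\frac{\lfloor(m-1)^2/4\rfloor}{n-1}.$$

For $\mathcal A[784,100,10]$ this is about $2\%$ of $|M|^2$, whereas training only the top layer leaves about $87\%$.

### 4.5 Adding Depth: $\mathcal A[N_0,\dots,N_L]$

We return to Equation 1, with a memoryless channel, and allow any fixed sequence of mini-batches. We assume that each batch has $\|\Sigma_{II}\|\le1$ and mean squared target norm at most one. Let $\mathcal L_k(P)$ be the mean of $|T-PI|^2$ over batch $k$. Over $k_\eta=\lfloor\eta^{-2}\rfloor$ steps, the average excess error is:

$$\mathcal R_\eta=\sup_{|M|\le1}\ \eta^2\sum_{k<k_\eta}\big[\mathcal L_k(P(k))-\mathcal L_k(M)\big].$$

**Theorem 5:** Let $n$ be the size of the smallest hidden layer. Assume that the rows of $A_1(0),\dots,A_{L-1}(0)$ have norm at most one. There is a constant $K$, depending only on $L$ and $N_L$, such that for every $\varepsilon>0$:

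$$\limsup_{\eta\to0}\Pr(\mathcal R_\eta>\varepsilon)\le\frac K\varepsilon\,n^{-1/2^L}.$$

**Proof:** The accumulated noise will play the role that the fixed matrix plays in the coupling equations and in Theorem 8 of [2]. Define:

$$F_l=EP_{l-1}^T,\qquad X_l(k)=\eta^2\sum_{j<k}F_l(j),\qquad W_l(k)=\eta\sum_{j<k}C_l(j).$$

We stop learning, by setting $E=0$, from the first step at which $\|P_{L-1}\|^2>\eta^{-1/2}$. Sums and maxima run over the first $k_\eta$ steps, and limits are taken as $\eta\to0$ with the architecture fixed.

*The top layer.* We have $|E|^2\le\mathcal L_k(P)$ and, by convexity, $\mathcal L_k(P)-\mathcal L_k(M)\le2\langle E,M-P\rangle$. Before stopping, it follows that for every $M$:

$$\eta^{-1}\Delta|A_L|^2=2\langle E,P\rangle+\eta|F_L|^2\le2\langle E,M\rangle+\mathcal L_k(M)-(1-\sqrt\eta)\mathcal L_k(P).$$

Sum this with $M=0$. For small $\eta$, up to stopping, we get $\eta^2\sum|E|^2\le\eta^2\sum\mathcal L_k(P)\le2$ and $|A_L|^2\le2/\eta$. In particular, $\eta|E|\le\eta(1+|P|)=O(\eta^{1/4})$. If no stopping occurs, summing with a general $M$ gives:

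$$\mathcal R_\eta\le2|X_1(k_\eta)|+o(1).\tag{10}$$

*Sizes of the deep layers.* We use the Burkholder–Rosenthal inequality in Hilbert space [17]. For $p\ge2$ and a martingale started at zero, the $L^p$ norm of its maximum is at most $K_p$ times the sum of two $L^p$ norms: that of the square root of its predictable quadratic variation, and that of its largest increment.

For $l<L$, the martingale $A_l-A_l(0)$ has predictable quadratic variation $N_l\eta^2\sum|F_l|^2\le2N_l\max\|P_{l-1}\|^2$. Its increments are $o(1)\|P_{l-1}\|$. Let $b_0=1$ and $b_l=\sqrt{N_l}\,b_{l-1}^2$. By induction on $l$, for every $p$ and small $\eta$, the variables

$$\frac{\max|A_l|}{\sqrt{N_l}\,b_{l-1}},\qquad\frac{\max\|P_l\|}{b_l},\qquad\frac{\max|W_l|}{\sqrt{N_l}}$$

have $L^p$ norms bounded in terms of $p$, $L$, and $N_L$. In particular, the probability of stopping tends to zero.

*The coupling between layers.* For $l<L$, let $Z_l=W_l^TA_l-N_lX_l$. This is a martingale started at zero, with increments:

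$$\eta C_l^TA_l+\eta W_l^TC_lF_l+\eta^2(C_l^TC_l-N_l\,Id)F_l.$$

The first two terms have conditional second moments $\eta^2N_L|A_l|^2$ and $\eta^2|W_l|^2|F_l|^2$. The total contribution of the third is $o(1)$. Hence $\mathbb E|Z_l(k)|^2\le KN_lb_{l-1}^2$.

Since $F_lA_l^T=F_{l+1}$, we have at each step:

$$N_l\langle F_l,X_l\rangle=\langle F_{l+1},W_l^T\rangle-\langle F_l,Z_l\rangle.$$

Multiply by $\eta^2$, sum, and take expectations. The left side gives $\frac12N_l\,\mathbb E|X_l(k_\eta)|^2+o(1)$. By Cauchy–Schwarz, the last term contributes at most $K\sqrt{N_l}\,b_{l-1}^2$. Summation by parts turns the remaining term into:

$$\mathbb E\langle X_{l+1}(k_\eta),W_l(k_\eta)^T\rangle-\eta\sum_k\mathbb E\langle X_{l+1}(k+1),C_l(k)^T\rangle.$$

The last sum vanishes, because $X_{l+1}(k+1)$ is determined before $C_l(k)$ is drawn. Setting $x_l=\limsup(\mathbb E|X_l(k_\eta)|^2)^{1/2}/b_{l-1}$, we obtain:

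$$x_l^2\le K\big(x_{l+1}+N_l^{-1/2}\big).$$

Finally, $X_L=\eta(A_L-A_L(0))=O(\sqrt\eta)$, so $x_L=0$. Descending through the layers gives $x_1\le Kn^{-1/2^L}$. Equation 10 and Markov's inequality complete the proof. ∎

### 4.6 Slow Channels

One might expect a sufficiently slow channel to behave like a fixed one. In the long run it does not, whatever the value of $\tau$.

**Theorem 6:** Consider any depth and any slow channel, with $\Sigma=Id$ and $N_L=m\ge2$. Assume that the rows of $A_1(0)$ and $M$ together span more than $N_1$ dimensions. Almost surely, $A_1(t)$ does not converge to a matrix of rank $N_1$ whose row space contains that of $M$.

**Proof:** We have $dA_1/dt=C_1(M-A_L\cdots A_2A_1)$. The matrix obtained by stacking $A_1$ on $M$ thus evolves by left multiplication, and its rank is constant.

While $A_1$ has rank $N_1$, let $\Pi$ be the orthogonal projection onto its row space, $A_1^+=A_1^T(A_1A_1^T)^{-1}$, and $B_*=MA_1^+$. The matrix $S=M(Id-\Pi)M^T$ is bounded and non-zero. The derivative of $\Pi$ is $A_1^+C_1M(Id-\Pi)$ plus its transpose, so:

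$$dS/dt=-B_*C_1S-S(B_*C_1)^T.$$

Hence $S=YY^T$, where each column of $Y$ solves $dy/dt=-B_*C_1y$. The convergence in the statement would force $B_*$ to converge to a matrix of rank $m$. We show that this has probability zero.

Fix $B$ of rank $m$, and let $g=\exp(-\tau BC_1)$. Then $\mathbb E\log\det g=0$. Since $g$ has a density, the support of $g/(\det g)^{1/m}$ generates $SL_m(\mathbb R)$. Furstenberg's theorem [18, 19] applies to i.i.d. bounded matrices of determinant one whose support generates a non-compact, strongly irreducible group. It states that $k^{-1}\mathbb E\log|g_k\cdots g_1y|$ tends to a positive limit, uniformly over unit vectors $y$. We can therefore fix $k$ such that, for independent copies of $g$:

$$\mathbb E\log|g_k\cdots g_1y|\ge2\qquad\text{whenever }|y|=1.$$

Divide time into blocks of length $k\tau$. Since $C_1$ is bounded, $B$ has a neighborhood $\mathcal U$ with the following property. If $B_*$ stays in $\mathcal U$ during a block, the increment of $\log|y|$ differs by at most one from its value for $B_*\equiv B$. These latter values are bounded and have conditional mean at least two.

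By the strong law for martingales, if $A_1$ kept full rank and $B_*$ stayed in $\mathcal U$ from a given block on, a non-zero column of $Y$ would almost surely be unbounded. This event therefore has probability zero. Countably many such neighborhoods cover the matrices of rank $m$. ∎

The theorem concerns the weights. It does not exclude an error that tends to zero while the weights diverge or degenerate.

## 5 Conclusion

In linear networks, learning does not require a matrix with which the forward weights could align. A centered channel with no memory is enough to make the error small, at any depth, at the price of about $1/\eta^2$ steps instead of $1/\eta$. Among channels with short memory, persistence is harmful and negative correlation is helpful (Table 1).

| Channel | Learned exactly when | Long-run average error |
|---|---|---|
| Fixed, of full rank [2] | always | $0$ |
| Short memory | $m<1+\kappa$ | Equation 6 if $m\ge1+\kappa$ |
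| Independent draws ($\kappa=1$) | $m=1$ | $\lfloor(m-1)^2/4\rfloor/(n-1)$ if $m\ge2$ |
| Long sliding average ($\kappa\to0$) | $m=1$ | tends to $\lfloor m^2/4\rfloor/n$ |

*Table 1: One hidden layer with $n\ge m$, $\Sigma=Id$, and $MM^T=Id$, for generic initial weights with $N_0\ge n+m$. Averages for fluctuating channels use the clock $s$.*

These results do not contradict the simulations of [2, 4], which use non-linear networks and a finite training budget. Theorems 3 and 4 require full batches, because mini-batch noise enters at the same order as the noise of the channel. The exponent in Theorem 5 is probably far from optimal. Exact thresholds for correlated inputs, for greater depth, and for non-linear units remain to be found.

## Appendix: Proof of the Convergence in Theorem 1

Here subscripts denote steps. Fix $t_0$ and consider $k\le t_0/\eta^2$. Let $\mathcal K=\{A:\ G(0)/2\le AA^T\le R\,Id\}$. By Equation 3, we can choose $R$ so that the solution of Equation 2 stays in the interior of $\mathcal K$ up to time $t_0$. We stop the iterates when $A_k$ leaves $\mathcal K$.

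With $Q_k=A_k\Sigma A_k^T$, the top layer obeys:

$$B_{k+1}=B_k(Id-\eta Q_k)+\eta B_*(A_k)Q_k,\qquad\|Id-\eta Q_k\|\le1-c\eta.$$

Thus $B_k$ is bounded and all increments are $O(\eta)$. Since $B_*$ is Lipschitz on $\mathcal K$, iterating from step $i$ to step $k$ gives:

$$|B_k-B_*(A_k)|\le K(1-c\eta)^{k-i}+K\max_{i\le j\le k}|A_j-A_k|.\tag{11}$$

Let $\zeta_k=\sum_{i=0}^{q-1}(h_{i+1}+\dots+h_q)\xi_{k-i}$, so that $C_k=\xi_k+\zeta_{k-1}-\zeta_k$. The corrected weights $\hat A_k=A_k+\eta\zeta_{k-1}E_k$ satisfy:

$$\hat A_{k+1}-\hat A_k=\eta\xi_kE_k-\eta^2\zeta_k(B_kC_kE_k+E_kA_k^TA_k)\Sigma+O(\eta^3).\tag{12}$$

The first term is a martingale increment of size $O(\eta)$, and the others are $O(\eta^2)$. The rescaled processes are therefore tight, with continuous limits. Taking $k-i=\lfloor\eta^{-3/2}\rfloor$ in Equation 11 shows that $B_k-B_*(A_k)\to0$ in probability, uniformly for $k\ge\eta^{-3/2}$.

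In the second term of Equation 12, replace $A_k,B_k,E_k$ by their values at step $k-q$. This changes the sum by $O(\eta)$ and makes these matrices independent of $(\zeta_k,C_k)$. For a fixed matrix $B$ we have $\mathbb E(\xi B\xi)=B^T$, and hence:

$$\mathbb E\zeta_k=0,\qquad\mathbb E(\zeta_kBC_k)=\sum_{i<j}h_ih_j\,B^T=\frac\theta2B^T.$$

After subtracting these conditional means, the terms in each residue class modulo $q+1$ are martingale increments of size $O(\eta^2)$. Their partial sums have a maximum of size $O(\eta)$ in $L^2$.

Up to an error that vanishes uniformly in probability, $A$ is therefore the sum of $A(0)$, the drift integral of Equation 2, and a martingale with vanishing increments. The rows of this martingale are orthogonal, and each has predictable covariance $\int E^TE\,dt+o(1)$. Every limit thus solves the martingale problem of Equation 2, stopped at the boundary of $\mathcal K$ [20, Section 7.4]. This problem has a unique solution, which does not reach the boundary by time $t_0$. The probability of stopping therefore tends to zero, and the convergence follows. ∎
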